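# Lipschitz constants of monotone deep equilibrium models without unrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

Pabbaraju, Winston and Kolter showed that a monotone deep equilibrium model (monDEQ) with input weights $U$ and strong-monotonicity parameter $m$ is $\|U\|_2/m$-Lipschitz. Their proof unrolls a fixed-point solver and takes two limits. Later routes to the bound use a matrix inequality or a monotone inclusion. In this paper, we prove it by one chain of inequalities applied to the network equation, for every elementwise activation for which it is true. The chain is a stripped-down form of a classical estimate. The weight perturbation bound and the existence of the equilibrium both follow from it. We also give a second proof, of a different kind, which shows that uniqueness of equilibria forces the constant $\|U\|_2/m$ whatever the activation is.

## 1 Introduction

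The Lipschitz constant of a network limits how far a change in the input can move the output, and so it enters robustness certificates and generalization bounds. For feedforward networks, the standard estimate is a product with one factor per layer. A deep equilibrium model (Bai et al., 2019) outputs the fixed point of a layer, and for such a model the product is infinite. Pabbaraju et al. (2021) nevertheless proved that the monDEQs of Winston & Kolter (2020) have Lipschitz constant at most $\|U\|_2/m$. This is their main theorem (Theorem 1).

In this paper we ask how little is needed to prove it. Our proof in Section 3.1 uses one fact about a single neuron, the definition of $m$, and the Cauchy–Schwarz inequality. It involves no solver, limit, proximal operator, set-valued map or matrix multiplier. It also does not assume that the model is well posed, since existence and uniqueness of the equilibrium come out as consequences.

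The proof is much shorter than the original. Its advantage over the closest later arguments (Revay et al., 2020; Li et al., 2026; Gokhale et al., 2026) is modest: it omits their reformulations and auxiliary parameters, but rests on the same mechanism. If the classical energy estimate for variational inequalities, specialized by hand to this model, is counted as a known proof, then ours matches it and does not beat it.

Section 4 contains the argument that we have not seen before for this theorem. A violation of the bound can be turned into a monDEQ with two equilibria. Thus, once the uniqueness guarantee of the model class is granted, the theorem needs no further information about the activation.

## 2 Background and Related Work

**Monotone DEQs** The output of a monDEQ on input $x\in\mathbb R^n$ is the vector $f(x)=z\in\mathbb R^h$ satisfying

$$z=\sigma(Wz+Ux+b), \tag{1}$$

where $W\in\mathbb R^{h\times h}$, $U\in\mathbb R^{h\times n}$ and $b\in\mathbb R^h$. The matrix $W$ need not be symmetric. It is required to satisfy $I-W\succeq mI$ for some $m>0$, which means

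$$v^TWv\le(1-m)\|v\|_2^2\qquad\text{for all }v\in\mathbb R^h. \tag{2}$$

The activation acts elementwise. Outside Section 4, we assume that its slopes lie in $[0,1]$:

$$\sigma(s)-\sigma(t)\ \text{ lies between }\ 0\ \text{ and }\ s-t\qquad\text{for all }s,t\in\mathbb R. \tag{3}$$

The original proof is written for ReLU, which satisfies (3) because $0\le\max(s,0)-\max(t,0)\le s-t$ whenever $s\ge t$. Tanh, sigmoid and softplus satisfy (3) as well.

**Lipschitz constants of monDEQs** Pabbaraju et al. (2021) bound the contraction factor of the forward-backward iteration, unroll $k$ steps, and sum a geometric series. They then let $k\to\infty$, using convergence of the solver, and send the step size to zero by L'Hôpital's rule. Davydov et al. (2023) extend this method to $\ell_\infty$ bounds.

Three other works come closer to ours.

- Revay et al. (2020) combine the quadratic inequality implied by (3) with a Schur complement to certify a Lipschitz bound $\gamma$ from a matrix inequality with a diagonal multiplier $\Lambda$. For $U\ne0$, one recovers the present bound by taking $\Lambda=I/\|U\|_2$ and letting $\gamma\downarrow\|U\|_2/m$. We take the first step of our proof from them.
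- Li et al. (2026, Theorem 3 and Corollary 2) represent the activation as the resolvent of a monotone operator and rewrite (1) as an inclusion. They subtract two inclusions and apply monotonicity and Cauchy–Schwarz. With $W$ unperturbed, their result gives the present bound.
- Gokhale et al. (2026, Proposition 37) use a diagonally weighted version of the same estimate to obtain local bounds for input-dependent weights.

**Variational inequalities and stability radii** Testing the difference of two problems against the difference of their solutions is the classical energy estimate for coercive variational inequalities (Lions & Stampacchia, 1967; Kinderlehrer & Stampacchia, 1980, Chapter II). The continuation method in Appendix A comes from the same sources. The rank-one perturbation in Section 4 is the standard device for computing the distance of a matrix to singularity, which Dontchev et al. (2003) extend to nonlinear problems. Li et al. (2026, Theorem 2) record that perturbing $W$ by less than $m$ preserves strong monotonicity, a fact we also use.

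## 3 Lipschitz constants for monotone DEQs

We first bound the effect of changing the input. We then handle a change of weights by treating it as a change of input.

### 3.1 Lipschitz constants with respect to input

We state the theorem for any two solutions of (1), so that it presupposes neither existence nor uniqueness.

**Theorem 1** (Input bound; Pabbaraju et al., 2021). *Assume (2) and (3). If $z=\sigma(Wz+Ux+b)$ and $z'=\sigma(Wz'+Uy+b)$, then*

$$\|z-z'\|_2\le\frac{\|U\|_2}{m}\,\|x-y\|_2 .$$

*Proof.* Put $d=z-z'$ and $u=U(x-y)$. The two arguments of $\sigma$ differ by $Wd+u$. By (3), each $d_i$ lies between $0$ and $(Wd+u)_i$, so $d_i^2\le d_i(Wd+u)_i$. Summing over $i$, then using (2) and Cauchy–Schwarz,

$$\|d\|_2^2\;\le\;d^T(Wd+u)\;\le\;(1-m)\|d\|_2^2+\|d\|_2\|u\|_2 .$$

Hence $m\|d\|_2\le\|u\|_2\le\|U\|_2\|x-y\|_2$, the case $d=0$ being trivial. □

This is the entire proof. Taking $x=y$ shows that (1) has at most one solution. Taking $U=I$ and $b=0$ gives the form that we use below:

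$$z=\sigma(Wz+q),\quad z'=\sigma(Wz'+q')\quad\Longrightarrow\quad m\|z-z'\|_2\le\|q-q'\|_2 . \tag{4}$$

Pabbaraju et al. take the existence of $f(x)$ from Winston & Kolter (2020), who obtain it by operator splitting. To keep the paper self-contained, we deduce it from (4) in Appendix A.

**Proposition 1.** *Under (2) and (3), equation (1) has exactly one solution for every $x$.*

Thus $f$ is well defined and $\|U\|_2/m$-Lipschitz.

The constant is attained for every $U$ and $m$. Take ReLU, $W=(1-m)I$, and a bias $b$ with positive entries. Then $f(x)=(Ux+b)/m$ for all $x$ near $0$, as substitution in (1) shows.

### 3.2 Lipschitz constants with respect to weights

The original proof of the weight bound requires a second unrolling and a separate estimate on the iterates. Here it is two applications of (4), given in Appendix B. The condition $\sigma(0)=0$ holds for ReLU and is also used in the original proof.

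**Theorem 2** (Weight bound; Pabbaraju et al., 2021). *Assume (3) and $\sigma(0)=0$, and let $I-W\succeq mI$ and $I-\bar W\succeq\bar mI$ with $m,\bar m>0$. Let $z$ and $\bar z$ be the outputs on input $x$ of the monDEQs with parameters $(W,U,b)$ and $(\bar W,\bar U,\bar b)$. Then*

$$\|\bar z-z\|_2\le\frac{\|\bar W-W\|_2\,\|Ux+b\|_2}{m\bar m}+\frac{\|(\bar U-U)x\|_2+\|\bar b-b\|_2}{\bar m}.$$

Pabbaraju et al. go on to use this inequality in a PAC-Bayes generalization bound, which we do not revisit.

## 4 Lipschitz constants from uniqueness alone

In this section, we drop assumption (3). The purpose of the constraint on $W$ in a monDEQ is to guarantee a unique equilibrium. We show that this guarantee already implies the Lipschitz bound, with its sharp constant.

Say that a map $\sigma:\mathbb R^h\to\mathbb R^h$ has *unique equilibria* if $w=\sigma(Vw+c)$ has at most one solution $w$ whenever $c\in\mathbb R^h$ and $I-V\succeq\mu I$ for some $\mu>0$.

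**Theorem 3** (Uniqueness implies the input bound). *Theorem 1 remains true when (3) is replaced by the assumption that $\sigma$ has unique equilibria. The map $\sigma$ need not be elementwise.*

*Proof.* Put $d=z-z'$ and $u=U(x-y)$, and suppose that $\|u\|_2<m\|d\|_2$. The matrix $E=ud^T/\|d\|_2^2$ satisfies $Ed=u$ and $\|E\|_2<m$. Since $Ed=u$, we may define

$$c:=Ux+b-Ez=Uy+b-Ez'.$$

Then $z$ and $z'$ are distinct solutions of $w=\sigma((W+E)w+c)$. This contradicts uniqueness, because $I-(W+E)\succeq(m-\|E\|_2)I$. Hence $m\|d\|_2\le\|u\|_2\le\|U\|_2\|x-y\|_2$. □

In words, if a small change of input caused too large a change of output, a weak feedback connection $E$ could supply that change of input itself. The network with this connection would still be monotone, but would have two equilibria.

Theorem 3 uses uniqueness as a hypothesis. Verifying it for a given activation, such as ReLU, takes the calculation of Section 3.1 with $u=0$. Starting from scratch, Section 3.1 is therefore the shorter proof.

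The next proposition, proved in Appendix C, shows that assumption (3) cost us no generality among elementwise activations.

**Proposition 2.** *For an elementwise activation $\sigma$, the following are equivalent:*

1. *$\sigma$ satisfies (3).*
2. *The conclusion of Theorem 1 holds for all $U,b,x,y$, all $m>0$ and all $W$ satisfying (2).*
3. *$\sigma$ has unique equilibria.*

## 5 Conclusion

We proved the Lipschitz bound for monDEQs directly from the network equation, by the classical energy estimate in its barest form. The only property of the activation that the proof uses is also necessary for the theorem. The weight bound and the existence of the equilibrium follow from the input bound, so none of these results requires operator splitting. Finally, we showed that the input bound is equivalent to uniqueness of equilibria across the model class.

## A Proof of Proposition 1

*Proof.* Uniqueness is Theorem 1 with $x=y$. For existence, we switch on $W$ in small steps. Let $\mu=\min(1,m)$ and fix an integer $N>\|W\|_2/\mu$. For $t\in[0,1]$,

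$$I-tW=(1-t)I+t(I-W)\succeq\mu I .$$

We show by induction on $k=0,\dots,N$ that $z=\sigma(\tfrac kN Wz+q)$ has a solution for every $q\in\mathbb R^h$. For $k=0$, take $z=\sigma(q)$.

Suppose the claim holds for some $k<N$, and call the solution $g(q)$. By (4), applied to $\tfrac kNW$, the map $g$ is well defined and $1/\mu$-Lipschitz. For any $q$, the map $z\mapsto g(\tfrac1NWz+q)$ therefore has Lipschitz constant at most $\|W\|_2/(N\mu)<1$. By the contraction mapping theorem it has a fixed point $z$, and by the definition of $g$,

$$z=\sigma\!\left(\tfrac kNWz+\tfrac1NWz+q\right).$$

This is the claim for $k+1$. Taking $k=N$ and $q=Ux+b$ finishes the proof. □

## B Proof of Theorem 2

*Proof.* Write $q=Ux+b$ and $\bar q=\bar Ux+\bar b$. Since $z=\sigma(Wz+q)$ and $0=\sigma(W0+0)$, inequality (4) gives $\|z\|_2\le\|q\|_2/m$. Next, write both equilibria with the weight matrix $\bar W$:

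$$z=\sigma\big(\bar Wz+(W-\bar W)z+q\big),\qquad \bar z=\sigma(\bar W\bar z+\bar q).$$

Applying (4) to $\bar W$,

$$\bar m\|\bar z-z\|_2\le\|(\bar W-W)z+\bar q-q\|_2\le\frac{\|\bar W-W\|_2\|q\|_2}{m}+\|(\bar U-U)x\|_2+\|\bar b-b\|_2 .$$

Divide by $\bar m$. □

## C Proof of Proposition 2

*Proof.* Statement 1 implies statement 2 by Theorem 1. Statement 2 implies statement 3 on taking $x=y$.

Now suppose that (3) fails at some $s,t$. Then $\sigma(s)\ne\sigma(t)$, and the slope $(\sigma(s)-\sigma(t))/(s-t)$ is either negative or greater than $1$. In both cases its reciprocal $\lambda$ satisfies $\lambda<1$. By the definition of $\lambda$, we may set

$$a:=s-\lambda\sigma(s)=t-\lambda\sigma(t).$$

Let $\mathbf 1\in\mathbb R^h$ be the all-ones vector. Then $\sigma(s)\mathbf 1$ and $\sigma(t)\mathbf 1$ are distinct solutions of $w=\sigma(\lambda w+a\mathbf 1)$, although $I-\lambda I=(1-\lambda)I$ with $1-\lambda>0$. So statement 3 fails. □
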